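# Local Linearity Forces Universal Adversarial Perturbations beyond Radius $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamath, Deshpande, Subrahmanyam and Balasubramanian [7] turn an input-dependent adversarial attack into a universal one by taking the top singular vector of a few attack directions. Their analysis has two premises: a halfspace assumption on the classifier near each input, and an empirically observed spectral property of the directions. We show that the first implies the second once it holds on large enough neighborhoods, and we determine how large. For a fixed number $k$ of labels and data generated from a Gaussian by a Lipschitz map, the critical radius has order $d^{1/4}$. Well above it, every balanced classifier satisfying the assumption has attack directions of intrinsic dimension at most $k-1+o(1)$. If the attack is also nearly minimal, one perturbation whose norm is independent of $d$ sends almost all inputs to the same label. At a small multiple of $d^{1/4}$, the directions can be exactly isotropic, and every perturbation of norm $o(\sqrt d)$ can have vanishing fooling rate.

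## 1 Introduction

An adversarial attack $\mathcal A$ on a classifier $f:\mathbb R^d\to[k]$ assigns to each input $x$ a short vector $\mathcal A(x)$ meant to change its label. A universal perturbation [10] is a single short vector $z$ with a large *fooling rate* $\Pr(f(X+z)\ne f(X))$ on a random input $X$. The SVD-Universal algorithm of Kamath et al. [7] stacks the directions $u(x)=\mathcal A(x)/\|\mathcal A(x)\|$ of a few test inputs and returns the top right singular vector. It thereby estimates the top eigenvector of
$$M=\mathbb E\,[u(X)u(X)^T].$$

The justification in [7] starts from a *halfspace assumption*: any perturbation that goes at least as far along $u(x)$ as $\mathcal A(x)$ does also changes the label of $x$. This is assumed at all distances, and motivated as a description of a small neighborhood of $x$. The resulting guarantees are useful only under a *spectral property*: the top eigenvalue $\lambda$ of $M$ must be large. Equivalently, the intrinsic dimension $r=1/\lambda$ must be small. The evidence for this is experimental.

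The first premise concerns one input at a time. The second compares inputs that are typically at distance of order $\sqrt d$. This suggests two questions. (a) Can the spectral property be deduced from the halfspace assumption? (b) If so, on how large a neighborhood must that assumption hold?

Our answers are stated here for equiprobable labels and an attack that satisfies the assumption at nearly all inputs.

- If the assumption holds at all distances, then $r\le k-1+o(1)$ for every data distribution, and $k-1$ is optimal (Theorem 1).
- For data generated from a Gaussian by a Lipschitz map, a large multiple of $d^{1/4}$ is a sufficient radius (Theorem 2). Neither the classifier nor the attack needs any continuity.
- At that radius, SVD-Universal removes one label almost entirely from the classifier's output, with sample size and norm independent of $d$. For nearly minimal attacks, some perturbation of dimension-free norm has fooling rate $1-1/k-o(1)$, which is optimal (Theorem 3).
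- At a small multiple of $d^{1/4}$ all of this can fail: one can have $r=d$, with every perturbation of norm $o(\sqrt d)$ having fooling rate $o(1)$ (Theorem 4).

## 2 Related Work

Besides [7], the nearest results are those of Moosavi-Dezfooli et al. [11] and Dohmatob et al. [5]. The former obtain universal perturbations from a two-sided flatness condition, together with the hypothesis that the boundary normals lie near a low-dimensional subspace. They observe that linear classifiers satisfy this hypothesis with dimension $k-1$. They also treat curved boundaries, assuming a shared subspace of positive curvature. Dohmatob et al. bound the fooling rate of a subspace for smooth or locally almost affine binary classifiers, in terms of its alignment with the gradients. In these results the agreement between directions at different inputs is a hypothesis. We derive it from the local condition.

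Charles et al. [4] construct transferable directions for specific models, including multi-class linear classifiers. Khrulkov and Oseledets [8] use singular vectors of hidden-layer Jacobians. The tendency of universal perturbations to produce a few dominant labels was observed in [10]. Our data model, and the use of Gaussian concentration to find nearby inputs of each label, come from the work of Fawzi et al. [6] on input-dependent attacks.

Two steps have classical ancestors. Lemma 1 is a convex analogue of Tarsi's lemma on minimally unsatisfiable formulas [1], and we claim no priority for it. The maximal-volume choice in Lemma 2 is the device behind Auerbach's lemma.

## 3 The Validity Radius: A Local Form of the Halfspace Assumption

Let $k\ge2$ and suppose $\mathcal A(x)\neq0$ for all $x$. Vector norms are Euclidean, $B(y,s)$ is an open ball, and $P_V$ is the orthogonal projection onto $V$. The letter $C$ denotes absolute constants. The maps and sets below are assumed measurable.

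Fix an attack budget $\epsilon$ and a *validity radius* $\rho$. Call $x$ **regular** if $\|\mathcal A(x)\|\le\epsilon$ and
$$f(x+z)\ne f(x)\quad\text{whenever }\|z\|\le\rho\text{ and }\langle u(x),z\rangle\ge\|\mathcal A(x)\|.\tag{H}$$
The assumption in [7] is that every successfully attacked input is regular with $\rho=\infty$. Let $A_c$ be the set of regular inputs with label $c$. *We assume that $\Pr(X\in A_c)\ge p>0$ for every $c\in[k]$.*

Call $X$ **$\sigma$-generated** if $X=G(W)$, where $W$ is a standard Gaussian vector of any dimension and $G$ is $\sigma$-Lipschitz. Examples are Gaussians, the uniform distribution on $[0,1]^d$, and outputs of Lipschitz generator networks. For such data we take $\sigma\le\epsilon\le\sigma\sqrt d$. The lower bound can always be arranged by raising the budget. The critical radius will be
$$\rho_*=\sqrt{\epsilon\sigma}\;d^{1/4}.$$

We measure how far the attack directions near $y$ are from a subspace $V$ by
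$$e_c(y,V;s)=\sup\{\operatorname{dist}(u(x),V):x\in A_c\cap B(y,s)\},\qquad \sup\emptyset=0.$$

Our strongest conclusions need an attack that does not overshoot much near the boundary. The *margin* of $x$ is its distance to the set of points with other labels. For $0<\alpha\le1$ put
$$L_0=2\sqrt{\ln(8k/p)},\qquad \zeta=\alpha^2/(8L_0).$$
Call the attack **$\alpha$-tight** if both of the following hold.

- **(T1)** For each $c$, with probability at least $p$, the input $X$ has label $c$ and margin at least $\alpha\epsilon$.
- **(T2)** With probability at least $1/2$, every $x\in B(X,\rho)$ of margin at most $\zeta\epsilon/4$ is regular and has $\|\mathcal A(x)\|\le\zeta\epsilon$.

## 4 Theoretical Analysis of the Halfspace Assumption

The standard Gaussian facts (G1)–(G5) used here are stated in the Appendix.

**Infinite radius.** The constraint that links different inputs is that every point must receive some label.

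**Lemma 1.** *For $c$ in a finite set $I$, let $S_c\subseteq\mathbb R^m$ be defined by a nonempty family of inequalities $\langle u,z\rangle\le t$ with nonzero normals $u$. Suppose the $S_c$ cover $\mathbb R^m$ and no proper subfamily does. Then $|I|\ge2$, and all the normals together span at most $|I|-1$ dimensions.*

*Proof.* No $S_c$ is the whole space, so $|I|\ge2$. Among the normals of $S_c$, choose a basis of their span $N_c$, and let $s_c$ be its sum. Fix $c_0\in I$, and let $w$ be orthogonal to $s_c$ for all $c\ne c_0$. It suffices to show that $w$ is orthogonal to every $N_c$.

Choose the sign of $w$ so that $\langle s_{c_0},w\rangle\ge0$. For each $c$, either $w\perp N_c$, or some normal of $S_c$ has positive inner product with $w$. Suppose the second case occurs for an index $b$. By minimality there is a point $z$ outside all $S_c$ with $c\ne b$. For large $s$, the point $z+sw$ lies in no $S_c$, a contradiction. ∎

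**Theorem 1.** *Let $\rho=\infty$ and let $X$ have any distribution. There are a set $I$ of at least two labels and a subspace $V$ with $\dim V\le|I|-1$ such that $u(x)\in V$ for all $x\in A_c$, $c\in I$. Consequently $\lambda\ge kp/(k-1)$.*

*Proof.* By (H), the set
$$S_c=\{y:\langle u(x),y-x\rangle\le\|\mathcal A(x)\|\text{ for all }x\in A_c\}$$
contains $f^{-1}(c)$. So these sets cover $\mathbb R^d$, and Lemma 1 applies to a minimal subcover $I$. Finally, $(|I|-1)\lambda\ge\operatorname{tr}(P_VM)\ge|I|p$. ∎

For $p=1/k$ this says $r\le k-1$. The intrinsic dimension in the sample bound of [7] can then be replaced by the number of labels.

**Local structure at finite radius.** For the rest of this section $\rho<\infty$ and $X$ is $\sigma$-generated. In all lemmas and proofs we rescale so that $\epsilon=1$. Then $G$ is $1$-Lipschitz, $D=\sigma\sqrt d\ge1$, and $\rho_*=\sqrt D$.

Say that label $c$ is **$\beta$-flat at $y$** if some subspace $N$ with $\dim N<k$ satisfies
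$$\beta\operatorname{dist}(u(x),N)\le1+|\langle u(x),x-y\rangle|\qquad\text{for all }x\in A_c\cap B(y,\beta).\tag{1}$$
The set of such $y$ is closed, by compactness of the set of subspaces.

**Lemma 2.** *Let $\beta\ge1$ and $J\subseteq[k]$, and suppose no label outside $J$ is $\beta$-flat at $y$. Suppose a vector $z_0$ and points $x_c\in A_c\cap B(y,\beta)$, $c\in J$, satisfy*
$$\langle u(x_c),y+z_0-x_c\rangle\ge\|\mathcal A(x_c)\|.$$
*Then $\rho<6k\beta(1+\|z_0\|)$. In particular, if $\rho\ge6k\beta$, then at every point some label is $\beta$-flat.*

*Proof.* Let $V_0$ be the span of the $u(x_c)$, $c\in J$. For $c\notin J$ let
$$\mathcal P_c=\Big\{\frac{u(x)}{1+|\langle u(x),x-y\rangle|}:x\in A_c\cap B(y,\beta)\Big\}.$$
For every subspace of dimension less than $k$, this set contains a vector at distance more than $1/\beta$ from it.

For a choice of $q_c\in\mathcal P_c$, $c\notin J$, consider the volume spanned by their projections onto $V_0^\perp$. Its supremum is finite, and a greedy choice shows that it is positive. Choose vectors $q_c$, arising from points $x_c$, that attain at least half the supremum.

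Let $N_c$ be the span of $V_0$ and the $q_b$ with $b\ne c$. Then $\dim N_c<k$. If $\operatorname{dist}(q_c,N_c)<1/(2\beta)$, replacing $q_c$ would more than double the volume. Hence there is $w_c\perp N_c$ with $\langle q_c,w_c\rangle=1$ and $\|w_c\|\le2\beta$. Put
$$z=z_0+\sum_{c\notin J}(1-\langle q_c,z_0\rangle)w_c,\qquad\text{so that}\quad\|z\|\le3k\beta(1+\|z_0\|).$$
We have $z-z_0\perp V_0$, and $\langle q_c,z\rangle=1$ for $c\notin J$. Therefore $\langle u(x_c),y+z-x_c\rangle\ge\|\mathcal A(x_c)\|$ for all $c\in[k]$.

If $\rho\ge6k\beta(1+\|z_0\|)$, then also $\|y+z-x_c\|\le\rho$ for all $c$. By (H), the point $y+z$ would have no label. The last assertion is the case $J=\emptyset$, $z_0=0$. ∎

**From local to global.** The subspace in (1) need not be unique, and it can jump as $y$ moves. We replace its projector by a matrix that varies in a Lipschitz way. Write $d_H$ for Hausdorff distance.

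**Lemma 3.** *Let $\gamma>0$. To every origin-symmetric compact convex set $\mathcal K\subset\mathbb R^d$ of dimension less than $k$ one can assign a symmetric matrix $Q(\mathcal K)$, with range in $\operatorname{span}\mathcal K$, so that*
$$\|a-Q(\mathcal K)a\|\le k/\gamma\quad(a\in\mathcal K),\qquad\|Q(\mathcal K)-Q(\mathcal K')\|_F\le3\gamma\sqrt k\;d_H(\mathcal K,\mathcal K').$$

*Proof.* Let $h(w)=\max_{a\in\mathcal K}\langle a,w\rangle$. Let $\Sigma$ be the covariance of the probability measure with density proportional to $\exp(-\|w\|^2/2-\gamma h(w))$, and set $Q(\mathcal K)=\mathrm{Id}-\Sigma$. The measure is centered, and $\Sigma\preceq\mathrm{Id}$ by (G4). Its component orthogonal to $\operatorname{span}\mathcal K$ is an independent standard Gaussian, which gives the claim about the range.

Work in $\operatorname{span}\mathcal K$, of dimension $j<k$. Since $\langle w,\nabla h\rangle=h$ almost everywhere, integration by parts for the vector field $h(w)w$ gives
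$$(j+1)\,\mathbb Eh=\mathbb E\big[h\,(\|w\|^2+\gamma h)\big]\ge\gamma\,\mathbb Eh^2.$$
Hence $\mathbb Eh^2\le k^2/\gamma^2$. For $a\in\mathcal K$ we get $\|\Sigma a\|^2\le a^T\Sigma a\le\mathbb Eh^2$, which is the first inequality.

For the second, let $h'$ correspond to $\mathcal K'$, and let $\mathbb E_s$ refer to the measure defined by $(1-s)h+sh'$. Let $E$ be the span of $\mathcal K\cup\mathcal K'$. Then $|h'-h|(w)\le d_H\|P_Ew\|$ and $\mathbb E_s\|P_Ew\|^2\le2k$. For a symmetric matrix $S$, (G4) gives $\operatorname{Var}_s(w^TSw)\le4\|S\|_F^2$. Thus
$$\Big|\frac{d}{ds}\mathbb E_s[w^TSw]\Big|=\gamma\,|\operatorname{Cov}_s(w^TSw,\,h'-h)|\le2\gamma\sqrt{2k}\;d_H\|S\|_F.$$
Integrate over $s\in[0,1]$ and maximize over $\|S\|_F=1$. ∎

The next lemma is the main step, and the source of the exponent $1/4$.

**Lemma 4.** *Let $L\ge12k$ and $\beta\ge L^2\sqrt D$. Suppose label $c$ is $\beta$-flat at $X$ with probability at least $1/(8k)$. Then there is a set $\mathcal G_c$ with $\Pr(X\in\mathcal G_c)\ge1-1/(8k)$ such that, for every $y\in\mathcal G_c$:*

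*(i) some subspace $N$ with $\dim N<k$ has $e_c(y,N;L)\le3L/\beta$;*

*(ii) every subspace $V$ with $\dim V<k$ satisfies, for an absolute constant $C_1$,*
$$\mathbb E\,e_c(X,V;L/2)^2\le C_1\big(k^3/L+L\,e_c(y,V;L)^2\big).$$

*Proof.* All choices below are from nonempty compact sets and can be made measurably. Let $\mathcal F$ be the set where $c$ is $\beta$-flat, and let $T=\operatorname{dist}(X,\mathcal F)$. By (G1), $\operatorname{Var}T\le1$. Since $T=0$ with probability at least $1/(8k)$, we get $(\mathbb ET)^2\le8k$ and $\mathbb ET^2\le9k$.

*Step 1: two nearby inputs share a subspace.* Put $\tau=\min\{1,\beta^2/(100D^2)\}$, and note that $\tau\beta^2\ge L^4$. For independent standard Gaussians $Z,Z_1,Z_2$ write
$$X=G(\sqrt{1-\tau}\,Z+\sqrt\tau Z_1),\qquad X'=G(\sqrt{1-\tau}\,Z+\sqrt\tau Z_2).$$
Let $U=X-\mathbb E[X\mid Z]$ and $U'=X'-\mathbb E[X\mid Z]$. Let $Y,Y'$ be nearest points of $\mathcal F$ to $X,X'$, at distances $T,T'$. Let $N,N'$ be their subspaces from (1), chosen as functions of $X$ and of $X'$ respectively.

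By (G1), $\mathbb E\|U\|^2\le\tau D^2\le\beta^2/100$. Also $\|U\|$ is $2$-Lipschitz in $(Z,Z_1)$, so its variance is at most $4$. By Chebyshev's inequality, outside an event of probability $Ck/\beta^2$, all of $\|U\|,\|U'\|,T,T'$ are at most $\beta/5$.

Assume these four bounds. Take $x\in A_c\cap B(X,L)$ and write $u=u(x)$. Since $L\le\beta/5$, the point $x$ lies in both $B(Y,\beta)$ and $B(Y',\beta)$. So (1) gives
$$\beta\operatorname{dist}(u,N)\le1+L+T,\qquad\beta\operatorname{dist}(u,N')\le1+L+T'+|\langle u,U\rangle|+|\langle u,U'\rangle|.$$
We estimate each inner product using the subspace of the other sample:
$$|\langle u,U\rangle|\le\|P_{N'}U\|+\tfrac\beta5\operatorname{dist}(u,N'),\qquad|\langle u,U'\rangle|\le\|P_NU'\|+\tfrac\beta5\operatorname{dist}(u,N).$$
Combining these four inequalities,
$$\beta\operatorname{dist}(u,N')\le2\big(1+L+T+T'+\|P_{N'}U\|+\|P_NU'\|\big).$$
Given $(Z,Z_2)$, the subspace $N'$ is fixed, and $U$ is a centered $1$-Lipschitz function of $Z_1$. Thus $\mathbb E\|P_{N'}U\|^2\le k$ by (G1), and likewise $\mathbb E\|P_NU'\|^2\le k$. On the exceptional event we use $e_c\le1$. Setting $\Delta=e_c(X,N';L)$, we obtain
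$$\mathbb E\Delta^2\le CL^2/\beta^2.\tag{2}$$

*Step 2: a matrix of small variance.* Let $\mathcal K(y)$ be the closed convex hull of the vectors
$$\pm(1-\|x-y\|/L)_+\,u(x),\qquad x\in A_c.$$
The map $y\mapsto\mathcal K(y)$ is $(1/L)$-Lipschitz for $d_H$. Every point of $\mathcal K(y)$ is within $e_c(y,V;L)$ of $V$, for any subspace $V$.

Let $N_y$ minimize $e_c(y,\cdot\,;L)$ over subspaces of dimension less than $k$. Apply Lemma 3 with $\gamma=\sqrt{L/k}$, and put $Q_y=Q(P_{N_y}\mathcal K(y))$. Whenever $\dim V<k$, the sets $P_{N_y}\mathcal K(y)$ and $P_V\mathcal K(y)$ are within Hausdorff distance $2e_c(y,V;L)$. Hence
$$\|Q_y-Q(P_V\mathcal K(y))\|_F\le6\sqrt L\;e_c(y,V;L).\tag{3}$$

Given $(Z,Z_2)$, the matrix $Q(P_{N'}\mathcal K(X))$ ranges over a fixed space of dimension at most $k^2$. It is $3\sqrt{\tau/L}$-Lipschitz in $Z_1$. By (G1), its conditional variance is at most $9k^2\tau/L$. Since $Q_X$ does not depend on $Z_2$, inequality (3) with $V=N'$ yields
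$$\mathbb E\operatorname{Var}(Q_X\mid Z)\le72L\,\mathbb E\Delta^2+18k^2\tau/L.$$
Now (G3), (2) and $\tau\beta^2\ge L^4$ give
$$\operatorname{Var}Q_X\le\frac{CL^3}{\tau\beta^2}+\frac{18k^2}L\le\frac{Ck^2}L.$$

*Step 3: conclusion.* Let $\mathcal G_c$ consist of the $y$ with $\operatorname{dist}(y,\mathcal F)\le L$ and $\|Q_y-\mathbb EQ_X\|_F^2\le16k\operatorname{Var}Q_X$. By Markov's inequality, each condition fails with probability at most $1/(16k)$. Part (i) follows from (1) at a point of $\mathcal F$ nearest to $y$.

For (ii), take $x\in A_c\cap B(X,L/2)$. Then $u(x)/2\in\mathcal K(X)$. The vector $a=P_{N_X}u(x)/2$ is within $\Delta$ of $u(x)/2$, and $Q(P_V\mathcal K(y))a\in V$. By Lemma 3 and (3),
$$\tfrac12\operatorname{dist}(u(x),V)\le\Delta+k^{3/2}/\sqrt L+\|Q_X-Q_y\|_F+6\sqrt L\,e_c(y,V;L).$$
Take the supremum over $x$, square, and average. Since $\mathbb E\Delta^2\le C/L^2$ and $\mathbb E\|Q_X-Q_y\|_F^2\le Ck^3/L$, this proves (ii). ∎

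Tightness enters through one observation.

**Lemma 5.** *Suppose the event in (T2) holds at $y$, and $2s+1\le\rho$. Let $y_c,y'\in B(y,s)$, where $y_c$ has label $c$ and margin at least $\alpha$, and $f(y')\ne c$. Then the segment from $y_c$ to $y'$ contains a point $x\in A_c$ with $\|\mathcal A(x)\|\le\zeta$ and $\langle u(x),x-y_c\rangle\ge\alpha/2$.*

*Proof.* Walk along the segment in steps of length at most $\zeta/4$, and let $x$ be the last point before the label first changes. By (T2), $x\in A_c$ and $\|\mathcal A(x)\|\le\zeta$. The ball $B(y_c,\alpha)$ has label $c$ and lies within distance $\rho$ of $x$. So (H) gives $\langle u(x),y_c-x\rangle+\alpha\le\zeta\le\alpha/2$. ∎

**Theorem 2.** *Let $X$ be $\sigma$-generated, let $0<\eta<1$, and write $\rho=K\rho_*$.*

*(a) If $K\ge Ck^7/\eta^2$, there are a label $c$ and a subspace $V$ with $\dim V\le k-1$ such that $\mathbb E\,e_c(X,V;\epsilon/\eta)^2\le\eta$.*

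*(b) If $K\ge K_0(k,p,\eta)$, there are a set $I$ of at least two labels and a subspace $V$ with $\dim V\le|I|-1$ such that*
$$\sum_{c\in I}\mathbb E\,e_c(X,V;\epsilon/\eta)^2\le\eta.\tag{4}$$
*Consequently $\lambda\ge kp/(k-1)-\eta$.*

*(c) If the attack is $\alpha$-tight and $K\ge K_0(k,p,\eta,\alpha)$, then (b) holds with $I=[k]$.*

*Proof.* (a) Take $L=Ck^3/\eta$ with $C$ large, and $\beta=\rho/(6k)$. If $K\ge6kL^2$, then $\beta\ge L^2\sqrt D$. By Lemma 2, some label is $\beta$-flat with probability at least $1/k$. Use the subspace of Lemma 4(i) in Lemma 4(ii). The resulting bound is $C_1(k^3+9)/L\le\eta$, and $L/2\ge1/\eta$.

(b) Fix $L=\max\{12k,\,L_0,\,2/\eta,\,2C_1k^4/\eta\}$. Suppose there is a sequence of instances with $K\to\infty$ for which no $I,V$ satisfy (4). Their dimensions are arbitrary. All limits below are along this sequence, and we pass to subsequences freely.

Set $\beta=\rho/\sqrt K=\sqrt{KD}$. Eventually $\beta\ge L^2\sqrt D$, and both $\beta$ and $\rho/\beta$ tend to infinity. Let $J$ be the set of labels that are $\beta$-flat with probability at least $1/(8k)$. We may assume that $J$ is constant. In each instance choose $y$ such that:

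1. $y\in\mathcal G_c$ for all $c\in J$, and no label outside $J$ is $\beta$-flat at $y$;
2. every $A_c$ meets $B(y,L_0)$.

For a random input each requirement fails with probability at most $1/8$, the second by (G2). So $y$ exists. Lemma 2 shows that $J\ne\emptyset$.

Let $E$ be the sum of the subspaces given by Lemma 4(i) for $c\in J$. Its dimension is at most $k^2$, so we may identify it isometrically with a fixed $\mathbb R^m$. For $c\in J$ consider the set of pairs
$$\big(P_Eu(x),\ \langle u(x),x-y\rangle+\|\mathcal A(x)\|\big),\qquad x\in A_c\cap B(y,L).$$
These sets are nonempty and uniformly bounded. We may therefore assume that their closures converge in Hausdorff distance to compact sets $H_c$. Since $\operatorname{dist}(u(x),E)\le3L/\beta\to0$, the first entry of every pair in $H_c$ is a unit vector. Define
$$S_c=\{z\in\mathbb R^m:\langle u,z\rangle\le t\text{ for all }(u,t)\in H_c\}.$$

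The sets $S_c$, $c\in J$, cover $\mathbb R^m$. Indeed, a point $z_0$ outside all of them strictly violates one inequality from each $H_c$. Far along the sequence it then satisfies the hypothesis of Lemma 2. This gives $\rho/\beta<6k(1+\|z_0\|)$, contradicting $\rho/\beta\to\infty$.

Let $I\subseteq J$ index a minimal subcover, and let $V$ be the span of its normals. Lemma 1 gives $|I|\ge2$ and $\dim V\le|I|-1$. Hausdorff convergence gives $e_c(y,V;L)\to0$ for $c\in I$. By Lemma 4(ii), the left side of (4) is at most $C_1k^4/L+o(1)\le\eta/2+o(1)$. This contradicts the choice of the sequence.

For the eigenvalue, (4) gives $(|I|-1)\lambda\ge\operatorname{tr}(P_VM)\ge|I|p-\eta$.

(c) Repeat the argument for a sequence of $\alpha$-tight counterexamples to (c). Require also that the event in (T2) holds at $y$, and that for every $c$ the ball $B(y,L_0)$ contains a point $y_c$ of label $c$ and margin at least $\alpha$. By (T1), (T2) and (G2), the total failure probability is at most $7/8$, so $y$ still exists. We show that $I=[k]$.

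Fix $b\in[k]$, and assume that $P_E(y_b-y)\to z_b$. For $c\in J\setminus\{b\}$, take the point $x$ that Lemma 5 gives on the segment from $y_c$ to $y_b$. We have $\|y_b-x\|\ge\alpha$ and $\|x-y_c\|\le2L_0$. Therefore
$$\langle u(x),y_b-x\rangle\ge\frac{\alpha}{2L_0}\cdot\frac\alpha2=2\zeta\ge\|\mathcal A(x)\|+\zeta.$$
In the limit, some $(u,t)\in H_c$ satisfies $\langle u,z_b\rangle\ge t+\zeta$. So $z_b$ lies in no $S_c$ with $c\ne b$, and every subcover contains $b$. ∎

Under (c), the top $k-1$ eigenvalues of $M$ sum to at least $\Pr(X\text{ is regular})-\eta$.

**Consequences for universal perturbations.** Concentration turns alignment with a small part of a class into the removal of the whole class.

**Lemma 6.** *Let $\|w\|\le1$, $0<\delta\le1$ and $S=\{x\in A_c:\langle u(x),w\rangle\ge\delta\}$. Suppose $\Pr(\operatorname{dist}(X,S)\le s)\ge q$ and*
$$\delta^{-1}\big(1+s+2\sqrt{\ln(1/(q\eta))}\big)\le R\le\rho/2.$$
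*Then $\Pr(f(X+Rw)=c)\le\eta$.*

*Proof.* By (G2), with probability at least $1-\eta$ some $x\in S$ has $\|X-x\|\le\delta R-1$. Then $z=X+Rw-x$ has $\langle u(x),z\rangle\ge1$ and $\|z\|\le2R\le\rho$. Apply (H) at $x$. ∎

**Theorem 3.** *Let $X$ be $\sigma$-generated and $0<\eta<1$. Suppose $\rho/\rho_*$ exceeds a constant depending only on $k,p,\eta$, and in (b) also on $\alpha$.*

*(a) Suppose $X$ is regular with probability at least $1-p/4$. Let $\hat v$ be the output of SVD-Universal on $m\ge640/p^2$ independent inputs, and let $R=C\epsilon\sqrt{\ln(1/(p\eta))/p}$. With probability at least $9/10$ over the sample, some sign and some label $c$ satisfy*
$$\Pr(f(X\pm R\hat v)=c)\le\eta.$$

*(b) Suppose the attack is $\alpha$-tight. Then there are a label $b$ and a vector $z$ with*
$$\|z\|\le C\epsilon k^{7/2}\sqrt{\ln(1/(p\eta))}\qquad\text{and}\qquad\Pr(f(X+z)=b)\ge1-\eta.$$

*Proof.* (a) Theorem 2(b), with error $p/(k-1)$, gives $\lambda\ge p$. The empirical version $\hat M$ of $M$ satisfies $\mathbb E\|\hat M-M\|_F^2\le1/m$. So with probability at least $9/10$ we have $\|\hat M-M\|_F\le p/8$, and then $\hat v^TM\hat v\ge3p/4$.

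Irregular inputs contribute at most $p/4$ to this quantity. So do inputs with $|\langle u(X),\hat v\rangle|<\sqrt p/2$. Hence some label $c$ and some $w=\pm\hat v$ satisfy
$$\Pr\big(X\in A_c,\ \langle u(X),w\rangle\ge\sqrt p/2\big)\ge p/(8k).$$
Apply Lemma 6 with $s=0$, using $k\le1/p$.

(b) Put $\delta=1/(64k^{5/4})$ and $s=4L_0\sqrt k/\delta$. Let $V$ come from Theorem 2(c) with error $1/s$. Call $y$ *good* if:

- $e_c(y,V;s)\le1/2$ for all $c$;
- $B(y,L_0)$ contains points $y_c$ as in the proof of Theorem 2(c);
- the event in (T2) holds at $y$.

These fail with probabilities at most $4/s\le1/8$, $1/8$ and $1/2$. So $X$ is good with probability at least $1/4$.

Fix a good $y$. By Lemma 5, each $A_c$ meets $B(y,s)$. For $g\in V$ define
$$\phi_c(g)=\sup\{\langle u(x),g\rangle:x\in A_c\cap B(y,s)\}.$$
This function is convex. Wherever its gradient exists, it is a limit of vectors $P_Vu(x)$, so it has norm at least $1/2$. For a standard Gaussian $g$ in $V$, the coarea formula and (G5) give
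$$\Pr(|\phi_c(g)|\le\delta)\le16\delta k^{1/4}=1/(4k).$$
Also $\Pr(\|g\|>2\sqrt k)\le1/4$. Thus with probability at least $1/2$ we have $0<\|g\|\le2\sqrt k$ and $|\phi_c(g)|>\delta$ for every $c$.

For such $g$, let $y'=y+sg/(2\|g\|)$. For every $c\ne f(y')$, Lemma 5 gives $x\in A_c\cap B(y,s)$ with $\langle u(x),y'-y_c\rangle>0$. Then $\langle u(x),y'-y\rangle\ge-L_0$, so $\phi_c(g)\ge-2L_0\|g\|/s\ge-\delta$. It follows that $\phi_c(g)>\delta$ for every $c\neq f(y')$.

Averaging over $y$ and $g$, we can fix one $g$ with $\|g\|\le2\sqrt k$ and one label $b$ with the following property. With probability at least $1/(8k)$, for every $c\ne b$ some $x\in A_c\cap B(X,s)$ has $\langle u(x),g\rangle>\delta$. Apply Lemma 6 to each $c\ne b$, with $w=g/(2\sqrt k)$, threshold $\delta/(2\sqrt k)$, $q=1/(8k)$ and error $\eta/k$. A union bound finishes the proof. ∎

## 5 Examples and Optimality Results

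**The constants $k-1$ and $1-1/k$.** Let $d\ge k$, let $X$ be uniform on $[0,1]^d$, and let $f(x)=\arg\max_{c\le k}x_c$. Attack $x$ with the unit vector $(\mathbf e_b-\mathbf e_c)/\sqrt2$, where $c=f(x)$ and $b$ is the runner-up. Every input in the cube is regular with $\epsilon=1$ and $\rho=\infty$, so $p=1/k$. By symmetry, $\lambda=1/(k-1)$. Any perturbation $z$ preserves the label $\arg\max_{c\le k}z_c$, so no fooling rate exceeds $1-1/k$.

**The radius $d^{1/4}$.** The same data distribution shows that the order of $\rho_*$ cannot be lowered.

**Theorem 4.** *Let $X$ be uniform on $[0,1]^d$, let $k\ge2$ and $0<\xi\le\sqrt d/100$, and put $\rho=\sqrt\xi\,d^{1/4}/5$. There are a classifier with $k$ equiprobable labels and an attack with $\|\mathcal A(x)\|\le3\operatorname{margin}(x)+\xi$ such that:*

*(i) with probability $1-O(1/d)$, condition (H) holds at every point of $B(X,\rho)$;*

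*(ii) $M=\mathrm{Id}/d$;*

*(iii) every $z$ has fooling rate at most $Ck\big((1+\|z\|^2)/d\big)^{1/3}$.*

*Proof.* Let
$$F(x)=\frac1{\pi\sqrt{2d}}\sum_{i=1}^d\sin(2\pi x_i).$$
Then $\partial_iF=\sqrt{2/d}\,\cos(2\pi x_i)$. So $F$ is $\sqrt2$-Lipschitz, and its Hessian has operator norm at most $\kappa=9/\sqrt d$.

Cut the real line into $k$ intervals of equal probability under $F(X)$, and let $f(x)$ be the interval containing $F(x)$. Let $s(x)$ be the distance from $F(x)$ to the nearest finite endpoint of that interval. Let $u(x)=\pm\nabla F(x)/\|\nabla F(x)\|$, with the sign that leaves the interval through that endpoint. At critical points choose $u(x)$ arbitrarily. Set $\mathcal A(x)=(2s(x)+\xi)u(x)$. Since $\operatorname{margin}(x)\ge s(x)/\sqrt2$, the bound on $\|\mathcal A(x)\|$ holds.

(i) Suppose $\|\nabla F(x)\|\ge1/2$, and let $z$ be as in (H). With the sign chosen above,
$$\pm(F(x+z)-F(x))\ge s(x)+\xi/2-\kappa\rho^2/2>s(x),$$
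so the label changes. The variable $\|\nabla F(X)\|^2$ has mean $1$ and variance $O(1/d)$. Hence $\|\nabla F(X)\|\ge3/4$ with probability $1-O(1/d)$. As $\kappa\rho<1/4$, the gradient then has norm at least $1/2$ throughout $B(X,\rho)$.

(ii) The coordinates of $\nabla F(X)$ are independent, identically distributed and symmetric. So $M$ is a multiple of the identity, and its trace is $1$.

(iii) By periodicity, $F(X+z)-F(X)$ is a sum of independent centered terms. Its second moment is therefore at most $2\|z\|^2/d$. A change of label requires $|F(X+z)-F(X)|\ge s(X)$. By the Berry–Esseen theorem and Chebyshev's inequality, for every $a>0$ the fooling rate is at most
$$Ck(a+d^{-1/2})+2\|z\|^2/(da^2).$$
Take $a=((1+\|z\|^2)/d)^{1/3}$. ∎

This example meets every hypothesis of Theorems 2 and 3 except the size of $\rho/\rho_*$. The data are $1$-generated. Fix $p<1/k$, as close to $1/k$ as desired. By the central limit theorem, there are constants $0<a_1<a_2$ such that, for large $d$, each label has mass at least $p$ of inputs satisfying (H) and $a_1\le s(X)\le a_2$. These inputs are regular whenever $\epsilon\ge2a_2+\xi$.

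Taking $\xi=\epsilon/2$ gives $\rho\ge\rho_*/8$ for every $\epsilon$ between a constant and $\sqrt d/50$. Taking $\epsilon$ constant and $\xi$ a sufficiently small constant also makes the attack $\alpha$-tight for a constant $\alpha$, while $\rho$ remains of order $d^{1/4}$.

## 6 Discussion

**The role of the hypotheses.** Every label must have regular inputs. If label 1 is a centered ball and label 2 is its complement, a radial attack on the ball satisfies (H) with $\rho=\infty$, yet its directions are isotropic for rotation-invariant data. At finite radius some condition on the data is also necessary, because inputs more than $2\rho$ apart can be given unrelated normals.

**Trained networks.** We do not claim that trained networks satisfy (H) at radius $K\rho_*$. Moosavi-Dezfooli et al. [11] report that their normals typically occupy more dimensions than there are labels. Within our model, and for a tight attack, Theorem 2(c) turns such a spectrum into an upper bound of order $\rho_*$ on the validity radius.

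**What remains open.** The constant in Theorem 2(a) is polynomial in $k$. Those in parts (b) and (c), and hence the radius needed in Theorem 3, come from compactness and are not explicit. Theorem 3(b) asserts existence, and does not say that SVD-Universal finds the perturbation. For attacks much shorter than $\sigma$, our results apply with $\epsilon=\sigma$, but a smaller radius might suffice.

## 7 Conclusion

For data generated from a Gaussian by a Lipschitz map, the spectral property behind SVD-Universal follows from the halfspace assumption once that assumption holds to a large multiple of $d^{1/4}$. The intrinsic dimension is then governed by the number of labels. Across this radius, the worst-case norm needed for a constant fooling rate drops from order at least $\sqrt d$ to a constant.

## 8 Appendix

We collect the Gaussian facts used in Section 4. Here $W$ is a standard Gaussian vector, and $\operatorname{Var}\psi=\mathbb E\|\psi-\mathbb E\psi\|^2$, with the Frobenius norm for matrices.

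**(G1) Poincaré inequality.** If $\psi$ is $\ell$-Lipschitz with values in a $j$-dimensional Euclidean space, then $\operatorname{Var}\psi(W)\le j\ell^2$.

**(G2) Concentration [9].** If $X=G(W)$ with $G$ $1$-Lipschitz, and $\Pr(X\in S)\ge q$, then $\Pr(\operatorname{dist}(X,S)\ge s)\le q^{-1}e^{-s^2/4}$.

**(G3) Partial resampling.** If $W=\sqrt{1-\tau}\,Z+\sqrt\tau Z_1$ with $Z,Z_1$ independent standard Gaussians and $0<\tau\le1$, then every square-integrable $\psi$ satisfies
$$\operatorname{Var}\psi(W)\le\tau^{-1}\,\mathbb E\operatorname{Var}(\psi(W)\mid Z).$$
Indeed, conditioning on $Z$ multiplies Hermite coefficients of degree $j$ by $(1-\tau)^{j/2}$, so $\operatorname{Var}\mathbb E[\psi\mid Z]\le(1-\tau)\operatorname{Var}\psi$.

**(G4) Brascamp–Lieb inequality [3].** If $h$ is convex, the probability measure with density proportional to $e^{-\|w\|^2/2-h(w)}$ satisfies $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$ for smooth real $\psi$.

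**(G5) Ball's bound [2].** The boundary of a convex subset of $\mathbb R^j$ has standard Gaussian surface measure at most $4j^{1/4}$.
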